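# Mutual Information Between Agents and the Complexity of Distributed POMDPs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Planning for a team is NEXP-complete in general and NP-complete when each agent controls its own independent MDP. Shen, Becker and Lesser proposed that what separates these cases is how much the agents know about one another. We measure this in bits, as the mutual information between the agents' histories, and determine the complexity as a function of it.

Consider finite-horizon two-agent DEC-MDPs of size $n$, with observable local states and normalized total reward, in which no joint policy produces more than $k(n)$ bits. Fix an additive error $\varepsilon\le 1/5$. For absolute constants $c_0$ and $C_0$, approximating the optimal value is NP-complete if $k\le c_0\varepsilon^2$, and PSPACE-complete if $C_0\varepsilon^2\le k=O(\log n)$. For larger budgets that satisfy a mild regularity condition, it is complete for polynomial space with random access to a certificate of length $2^{O(k)}$. For such budgets it is unconditionally outside NP once $k=\omega(\log n)$. The upper bounds from PSPACE onward hold for DEC-POMDPs with any number of agents, and require only one good policy to respect the budget.

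**Categories and Subject Descriptors:** I.2.11 [Artificial Intelligence]: Distributed Artificial Intelligence

**General Terms:** Theory

**Keywords:** Complexity, Mutual Information, Distributed POMDP, Interactive Proofs

## 1. INTRODUCTION

Cooperating agents that see different things must plan around what the others may have seen. For decentralized POMDPs this makes finite-horizon planning NEXP-complete [10], even approximately [21]. When the agents control independent MDPs and share only a reward, the problem is NP-complete [8, 15]. Most systems of interest lie between these extremes.

Shen, Becker and Lesser [26] argued that the deciding quantity is the information each agent has about the others. They expressed it as the size of an encoding of the interaction history that suffices for optimal play, and associated polynomial size with NP. That criterion refers to the solution of the planning problem, and it has only two outcomes. It leaves open how much the agents can learn about each other before planning leaves NP, and what each further bit costs.

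This paper answers both questions for approximate planning, using Shannon information. For two-agent DEC-MDPs with normalized reward and error $\varepsilon$, there are three regimes.

- Up to a small multiple of $\varepsilon^2$ bits, the current local state and the time are an adequate encoding. The problem is NP-complete.
- From a large multiple of $\varepsilon^2$ bits to $O(\log n)$ bits, it is PSPACE-complete. One noisy observation of one bit already causes this, and can force encodings of exponential size.
- For regular budgets of $k\ge\log n$ bits, it is complete for polynomial space with a certificate of length $2^{O(k)}$. Up to a constant factor, a bit of mutual information is worth one address bit of the certificate.

Thus the certificates responsible for NEXP-completeness are exponential in the mutual information and only polynomial in the horizon. The same proofs characterize multi-prover interactive proofs with bounded mutual information between the provers, on a scale that runs from IP = PSPACE [24] to MIP = NEXP [7].

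Several earlier papers quantify interaction. Allen and Zilberstein related an information-theoretic measure of influence to running time experimentally [3], and showed that small structural relaxations of independence restore NEXP-completeness [4]. Witwicki and Durfee bounded planning time by structural measures of coupling [28]. To our knowledge, no matching upper and lower bounds in terms of an amount of information were known.

In complexity theory, the closest work is that of Aaronson, Impagliazzo and Moshkovitz [1] on one-round games with independent questions. We use their method of responding to a sample. Passing from bounded mutual information to a bounded likelihood ratio is the classical substate argument [16], applied to correlated inputs in [11]. The additional difficulty here is that the agents control the distribution of their observations. Our reduction draws on algebraic protocols for PSPACE [24, 25, 27], their extension to encoded oracles [2, 18], and the checkable debates of Condon, Feigenbaum, Lund and Shor [12]. Bounded leakage between provers [6] is a different restriction: it gives cheating provers an extra channel, whereas we limit the correlation available to honest ones.

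Section 2 defines the models. Section 3 proves the upper bounds and Section 4 the lower bounds. Section 5 combines them, Section 6 gives examples, and Section 7 concludes.

## 2. FORMAL MODELS

All instances have explicit rational tables, which may depend on time, and a horizon $T$ written in unary. The input length is $n$. Logarithms are to base 2.

**Definition 1.** In a *DEC-POMDP* with $m$ agents, at each step $t\le T$ agent $i$ receives an observation in $\Omega_i$ and chooses an action in $A_i$. The hidden state and the joint action determine the reward and the distribution of the next state and joint observation. The total reward of every run lies in $[0,1]$. A *policy* $\pi_i$ chooses actions from agent $i$'s own past, possibly with private randomness.

Let $h_i$ be agent $i$'s complete sequence of observations and actions, and let $h=(h_1,\dots,h_m)$. The law of $h$ and the value of a joint policy are

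$$P_\pi(h)=W(h)\prod_i\pi_i(h_i),\qquad V(\pi)=\sum_h P_\pi(h)R(h).$$

Here $\pi_i(h_i)$ is the product of the action probabilities along $h_i$. The factor $W(h)$ is the probability of the observations when the actions are fixed in advance, and $R(h)\in[0,1]$ is the expected total reward given $h$. Neither $W$ nor $R$ depends on $\pi$, and both are computable in polynomial time. Write $V^*=\max_\pi V(\pi)$.

**Definition 2.** A *factored DEC-MDP* has two agents, states $S_1\times S_2$ and a fixed initial state. Agent $i$ observes its local state $s_i$. The joint transition kernel is arbitrary. A *local path* of an agent is a history in which every transition is possible for some state and action of the other agent. We normalize rewards so that $\sum_t R_t(s_t,a_t)\in[0,1]$ on every pair of local paths.

The normalization holds, for example, for a terminal reward in $[0,1]$ or for step rewards in $[0,1/T]$.

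**Definition 3.** Let $\mu_i$ be the law of $h_i$ under $\pi$. The *information* of $\pi$ is

$$I(\pi)=\mathrm{KL}(P_\pi\,\|\,\mu_1\otimes\dots\otimes\mu_m),$$

measured in bits. The information of an instance is $I^*=\max_\pi I(\pi)$.

For two agents, $I(\pi)$ is the mutual information $I(h_1;h_2)$. It counts explicit messages, implicit communication through the state, and common observations.

**Definition 4.** $\mathrm{PLAN}_\varepsilon(k)$ is the following promise problem. Given a factored DEC-MDP with $I^*\le k(n)$ and a rational $v$, distinguish $V^*\ge v$ from $V^*\le v-\varepsilon$.

The more general problem $\mathrm{PLAN}^+_\varepsilon(k)$ takes any DEC-POMDP. The answer is yes if some $\pi$ has $I(\pi)\le k(n)$ and $V(\pi)\ge v$, and no if $V^*\le v-\varepsilon$.

A promise problem belongs to a class if some language in the class separates its yes-instances from its no-instances. Reductions are polynomial-time many-one.

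**Definition 5.** An integer-valued budget $k$ is *regular* if it is nondecreasing, polynomially bounded and computable in time $\mathrm{poly}(n)$, and if $k(n)\ge\lfloor\log n\rfloor$ and $k(n^2)\ge2k(n)$ for large $n$.

A language $L$ is in $\mathrm{NPS}(k)$ if there are an integer $c$ and a deterministic polynomial-space machine $\mathcal M$, with read-only random access to a string $w$, such that

$$x\in L\iff \mathcal M^w(x)\text{ accepts for some }w\text{ of length }2^{ck(|x|)}.$$

The budgets $\lfloor\log n\rfloor^j$ for integers $j\ge1$ and $\lfloor n^\gamma\rfloor$ for rational $\gamma>0$ are regular. Enumerating certificates shows that $\mathrm{NPS}(\lfloor\log n\rfloor)=\mathrm{PSPACE}$. Taking computation tableaux as certificates shows that $\mathrm{NTIME}(2^k)\subseteq\mathrm{NPS}(k)$, and clearly $\mathrm{NPS}(k)\subseteq\mathrm{NEXP}$.

Finally, by an *encoding* for agent $i$ we mean a set $E_i$ of memory values. The action and the next memory value are chosen, possibly at random, from the time, the local state and the current memory value. The definition in [26] does not explicitly require such an update rule. One is needed, since otherwise every history could be encoded by its optimal action.

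## 3. APPROXIMATIONS FROM BOUNDED INFORMATION

### 3.1 Short Certificates

We would like each agent to respond to a sample of the others' histories. However, its response changes the distribution of those histories and may increase the information. We avoid this by letting each agent choose forecasts of its own observations. The objective is then replaced by a fixed, bounded lower estimate in which the agents are independent.

**Theorem 1.** *Let $\pi$ be a joint policy of a DEC-POMDP, and let $0<\varepsilon<1$. There are a string $w$ of length $2^{O((I(\pi)+1)/\varepsilon)}\mathrm{poly}(n)$ and a deterministic joint policy $\pi'$ with $V(\pi')\ge V(\pi)-\varepsilon$, such that a fixed algorithm with random access to $w$ computes the actions of $\pi'$ in space $\mathrm{poly}(n,1/\varepsilon)$.*

**Proof.** We may assume that $1/\varepsilon$ is an integer.

*Forecasts.* Let $G=2mT\max_i|\Omega_i|$. A *forecast* is a distribution on $\Omega_i$ whose probabilities are positive multiples of $1/G$. For every distribution $p$ there is a forecast $p'\ge(1-\frac1{2mT})p$. To obtain it, give $o$ the mass $(\lfloor(G-|\Omega_i|)p(o)\rfloor+1)/G$ and put the remainder anywhere.

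A *plan* for agent $i$ is a policy together with a forecast for each partial history. A plan can be run in isolation, drawing each observation from its forecast. The result is an annotated history $\omega_i$, consisting of $h_i$ and the forecasts used. Let $u(\omega_i)$ be the product of the forecast probabilities of its observations. Put

$$a=\lceil2(I(\pi)+1)/\varepsilon\rceil,\qquad \Lambda=2^{a+1},$$

$$F(\omega_1,\dots,\omega_m)=R(h)\min\Big\{\Lambda,\ \frac{W(h)}{\prod_i u(\omega_i)}\Big\}.$$

Take any plans, with policies $\sigma_i$ and laws $\nu_i(h_i)=\sigma_i(h_i)u(\omega_i)$, and run them independently. Then

$$\mathbb E F=\sum_hR(h)\min\Big\{\Lambda\prod_i\nu_i(h_i),\ P_\sigma(h)\Big\}\le V(\sigma).\tag{1}$$

*Initial plans.* Use the policies $\pi_i$. As forecasts, use the conditional laws under $\mu_i$ of the next observation, rounded as above. Then $\prod_i\nu_i\ge\frac12\prod_i\mu_i$.

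Let $L=P_\pi/\prod_i\mu_i$. Since $x\log(1/x)\le1$ on $[0,1]$, the negative part of $\log L$ has expectation at most 1 under $P_\pi$. Hence

$$P_\pi(L>2^a)\le(I(\pi)+1)/a\le\varepsilon/2.$$

Whenever $L\le 2^a$, the minimum in (1) equals $P_\pi(h)$. So the initial plans have $\mathbb EF\ge V(\pi)-\varepsilon/2$.

*Sampling.* Let $\eta=\varepsilon/(8m)$, and let $F'$ be $F$ rounded down to a multiple of $\eta$. Process the agents in order. For agent $i$, draw $K$ independent tuples of annotated histories from the current plans of the others. Let $\hat F_i(\omega_i)$ be the average of $F'$ against these tuples.

There are $2^{\mathrm{poly}(n)}$ possible $\omega_i$. By Hoeffding's inequality, for $K=(\Lambda/\eta)^2\mathrm{poly}(n)$ some list of tuples satisfies

$$|\hat F_i(\omega_i)-\mathbb E F(\omega_i,\cdot)|\le2\eta\quad\text{for all }\omega_i.$$

Replace plan $i$ by the deterministic plan that maximizes $\mathbb E\hat F_i$, found by backward induction with lexicographic tie-breaking. This lowers $\mathbb EF$ by at most $4\eta$. After $m$ replacements, (1) gives $V(\pi')\ge V(\pi)-\varepsilon$.

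*Decoding.* The string $w$ holds the parameters and the $m$ lists. Backward induction can be carried out depth first, since the tree has depth $3T$ and its edge labels have polynomial length. Its values are multiples of $\eta/(KG^T)$ in $[0,\Lambda]$. They have $\mathrm{poly}(n,1/\varepsilon)$ bits, because $I(\pi)\le\mathrm{poly}(n)$. To find the action at a partial history, recompute the chosen forecasts along it and then the chosen action. □

### 3.2 Markov Policies

With very little information, no memory beyond the clock is needed. The loss in the next theorem depends on neither the horizon nor the number of states. The proof replaces the other agent by a median of its possible effects. An average would allow a rare behavior of that agent to contribute an error at every step.

**Theorem 2.** *Every factored DEC-MDP has a deterministic joint policy of value at least $V^*-540\sqrt{I^*}$ in which each action depends only on the time and the agent's local state.*

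**Proof.** Write $I=I^*$. Divergences in this proof are in nats, so $I$ remains an upper bound. Fix agent 2's policy. We show that agent 1's policy can be replaced by a deterministic Markov policy at a loss of at most $270\sqrt I$. Doing the same for agent 2 then proves the theorem.

For a policy $\rho$ of agent 1, let $P_\rho$ be the joint law, $\mu_\rho$ the law of $h_1$, and $I(\rho)$ the information. Let $\hat p_t$ be the law of agent 1's next state given its history through the action at time $t$. Neither $\hat p_t$ nor the conditional law $P(h_2\mid h_1)$ depends on $\rho$.

*Step 1: one law for agent 2.* We use the standard capacity argument [19]. Let $\rho^*$ maximize $I(\rho)$, and let $\nu$ be the resulting law of $h_2$. By perfect recall, $(1-\lambda)\mu_{\rho^*}+\lambda\mu_\rho$ is realized by a policy. Let $\nu_\lambda$ be its law of $h_2$. Then

$$\begin{aligned}I(\rho^*)&\ge(1-\lambda)\mathrm{KL}(P_{\rho^*}\|\mu_{\rho^*}\otimes\nu_\lambda)+\lambda\mathrm{KL}(P_\rho\|\mu_\rho\otimes\nu_\lambda)\\&\ge(1-\lambda)I(\rho^*)+\lambda\mathrm{KL}(P_\rho\|\mu_\rho\otimes\nu_\lambda).\end{aligned}$$

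Rearranging and letting $\lambda\to0$ gives

$$\mathrm{KL}(P_\rho\|\mu_\rho\otimes\nu)\le I\quad\text{for every }\rho.\tag{2}$$

*Step 2: most histories of agent 2 have similar effects.* Let $D(p,p')=\|\sqrt p-\sqrt{p'}\|_2^2$. Then $\sqrt D$ is a metric and $D\le\mathrm{KL}$. Let $p_t^{h_2}(s_1,a_1)$ be the law of agent 1's next state when agent 2's state and action are those of $h_2$ at time $t$. Along $h_1$, define

$$Z(h_1,h_2)=\sum_tD(p_t^{h_2},\hat p_t),\qquad z(h_1)=\mathbb E_{h_2\sim\nu}\min(Z,1).$$

By the chain rule,

$$\mathbb E_{P_\rho}Z\le\sum_t I(s_{1,t+1};h_{2,\le t}\mid h_{1,\le t})\le I.$$

Any two laws satisfy $P'\le2P+2(\sqrt P-\sqrt{P'})^2$ pointwise. Together with (2), this gives $\mathbb E_{\mu_\rho}z\le4I$.

*Step 3: the median kernel.* For each $(t,s_1,a_1)$, regard $p_t^{h_2}(s_1,a_1)$ with $h_2\sim\nu$ as a random point in the metric $\sqrt D$. Among balls centered at one of its possible values and having probability greater than $1/2$, take one of least radius. Call its center $\bar p_t(s_1,a_1)$. This is the metric median of [20], and it does not depend on $\rho$.

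Suppose $z(h_1)\le1/4$, and put $e_t=\mathbb E_\nu[\mathbf 1_{Z\le1}D(p_t^{h_2},\hat p_t)]$. Then $\sum_te_t\le z(h_1)$. By Markov's inequality, the ball of radius $\sqrt{5e_t}$ about $\hat p_t$ has probability at least $1-\frac14-\frac15>\frac12$. So the median ball has radius at most $2\sqrt{5e_t}$, and the two balls meet. Therefore

$$D_t:=D(\bar p_t,\hat p_t)\le45e_t.$$

It follows that $\min(\sum_tD_t,1)\le45z(h_1)$. This also holds trivially when $z(h_1)>1/4$. Thus

$$y:=\mathbb E_{\mu_\rho}\min\Big(\sum_tD_t,1\Big)\le180I.$$

*Step 4: from steps to paths.* Let $\bar\mu_\rho$ be the law of $h_1$ when $\rho$ runs in the MDP with kernels $\bar p_t$. We show that its total variation distance from $\mu_\rho$ is at most $10\sqrt y$, a bound of the kind given in [17].

Under $\mu_\rho$, let $X_t=\sqrt{\bar p_t/\hat p_t}-1$, evaluated at the next state. Given the past, $X_t$ has mean $-D_t/2$ and second moment at most $D_t$. Let $X'_t=X_t$ if $D_1+\dots+D_t\le1$, and $X'_t=0$ otherwise. This condition is determined by the past, so orthogonality of martingale differences gives

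$$\mathbb E\sum_t X_t'^2\le y,\qquad \mathbb E\Big|\sum_t X'_t\Big|\le y/2+\sqrt y.$$

Outside an event of probability $y+4y$, we have $X_t=X'_t\ge-1/2$ for all $t$. There, the inequality $\ln(1+x)\ge x-x^2$ gives

$$1-\frac{\bar\mu_\rho}{\mu_\rho}=1-\prod_t(1+X_t)^2\le2\Big|\sum_t X'_t\Big|+2\sum_t X_t'^2.$$

Hence the distance, which equals $\mathbb E(1-\bar\mu_\rho/\mu_\rho)^+$, is at most $8y+2\sqrt y\le10\sqrt y$.

*Step 5: solving an MDP.* By (2), Pinsker's inequality and Step 4, the distance between $P_\rho$ and $\bar\mu_\rho\otimes\nu$ is at most $135\sqrt I$ for every $\rho$. Both laws are supported on pairs of local paths, so their expected rewards differ by at most this amount.

The expected reward under $\bar\mu_\rho\otimes\nu$ is the value of $\rho$ in the MDP with kernels $\bar p_t$ and rewards $\mathbb E_\nu R_t$. This MDP has an optimal deterministic Markov policy. Substituting it for $\rho$ loses at most $270\sqrt I$. □

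## 4. HARD INTERACTIONS

We now show that the exponential dependence in Theorem 1 is fully used. In a factored DEC-MDP there is no hidden referee: anything stored for a later check is seen by an agent and counts as information. The checks must therefore read very little.

We use two published results. Distances between strings or functions are relative Hamming distances.

**Proofs of proximity** [9, 13]. For each $\delta>0$ there is a constant $Q\ge2$ with the following property. From a Boolean circuit one can compute in polynomial time a list of tests, each reading $Q$ fixed positions of the circuit's input and of a polynomial-length proof. An accepted input has a proof that passes all tests. If the input is at distance more than $\delta$ from every accepted input, then every proof fails at least half the tests.

**The line test** [14, Theorem 13]. There is a constant $c_1$ such that the following holds whenever $|\mathbb F|\ge c_1d$. Let $G:\mathbb F^j\to\mathbb F$. Suppose that, for uniform $x,x'\in\mathbb F^j$, the expected distance of $t\mapsto G(x+tx')$ from the polynomials of degree at most $d$ is at most $\delta\le1/16$. Then $G$ is within $2\delta$ of a polynomial of total degree at most $d$.

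### 4.1 A Debate That Tolerates Forged Rounds

In Sections 4.1 and 4.2, $n=|x|$. Fix a polynomial-space machine $\mathcal M$ with certificates of length $2^\kappa$, where $\log n\le\kappa\le\mathrm{poly}(n)$ and $\kappa$ is computable in polynomial time. Put

$$\beta=\lceil\log n\rceil,\qquad b=\lceil\kappa/\beta\rceil,\qquad d_0=b2^\beta.$$

Let $\mathbb F$ be the field with $q=2^e$ elements, where $e\ge\beta$ is chosen later. Let $\mathrm{Tr}:\mathbb F\to\mathbb F_2$ be the trace.

Split an address $u$ into $b$ groups of at most $\beta$ bits. Read each group as coefficients of $\beta$ fixed $\mathbb F_2$-independent field elements. This defines a linear map $\iota$ into $\mathbb F^b$ that is injective on addresses. A polynomial $f:\mathbb F^b\to\mathbb F$ of total degree at most $d_0$ defines the certificate

$$w_f(u)=\mathrm{Tr}\,f(\iota(u)).$$

By interpolation on a grid of side $2^\beta$, every certificate has this form. The next lemma adapts the self-reduction of [25, 27].

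**Lemma 1.** *There are $r,d\le\mathrm{poly}(n,e)$ and, for each such $f$, polynomials $g_0=f,g_1,\dots,g_r$ of total degree at most $d$, with these properties.*

1. *At an explicit point $z^*$, $g_r(z^*)=1$ if and only if $\mathcal M^{w_f}(x)$ accepts.*
2. *A polynomial-time algorithm, independent of $f$, computes $g_\ell(z)$ for $\ell\ge1$ from two nonadaptive queries to polynomials of smaller index.*

**Proof.** Encode configurations by $p=\mathrm{poly}(n)$ bits, beginning with the address. We may assume that the machine always halts, that halting configurations are their own successors, and that there is one accepting configuration. A polynomial-size formula tests whether $u'$ succeeds a configuration $u$ when the addressed bit is $a$. Let $\phi(u,u',a)$ be its arithmetization.

Define the following $\mathbb F$-valued tables of $(u,u',u'')\in\{0,1\}^{3p}$, where $\iota$ is applied to the address part of $u$:

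$$\begin{aligned}
\tau_1(u)&=f(\iota(u)),&\tau_{j+1}(u)&=\tau_j(u)^2+f(\iota(u)),\\
A_0(u,u')&=\phi(u,u',\tau_e(u)),& B_{i,0}&=A_i(u,u'')A_i(u'',u'),\\
B_{i,j}&=B_{i,j-1}|_{u''_j=0}+B_{i,j-1}|_{u''_j=1},& A_{i+1}&=B_{i,p}.
\end{aligned}$$

Then $\tau_e=w_f$. For a configuration $u$, the entry $A_i(u,u')$ indicates whether $u'$ is reached in $2^i$ steps.

Each right-hand side is an efficiently computable polynomial of degree $\mathrm{poly}(n)$ in the arguments and in at most two values of $f$ or of earlier tables. For each table in turn, append to the sequence this right-hand side, with earlier tables replaced by their multilinear extensions. Then append the results of the $3p$ successive operations

$$g\mapsto(1-z_j)\,g|_{z_j=0}+z_j\,g|_{z_j=1}.$$

These do not raise the total degree, and they end with the table's multilinear extension. The last table is $A_p$, and $z^*$ specifies the initial and accepting configurations. □

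A *claim* $(\ell,z,c)$ of level $\ell$ asserts that $g_\ell(z)=c$. The debate keeps a ledger of claims, initially just $(r,z^*,1)$. It has $N+1$ rounds, where $N=2r$. Put $s=1+2rN$ and fix distinct $\zeta_1,\dots,\zeta_s\in\mathbb F$. Round $t$ proceeds as follows.

1. For each level $\ell$, let $\gamma_\ell$ be the curve of least degree that passes through the points of the level-$\ell$ claims at parameters $\zeta_1,\zeta_2,\dots$. Use the zero curve if there are no such claims. The prover gives a polynomial $\psi_\ell$ of degree at most $ds$ that takes the claimed values at those parameters.
2. A challenge $\rho_t\in\mathbb F$ is named.
3. If $t\le N$, then for each $\ell\ge1$ the prover answers the two queries of Lemma 1 for $g_\ell(\gamma_\ell(\rho_t))$. The answers must yield $\psi_\ell(\rho_t)$, and they join the ledger as claims.

The ledger never exceeds $s$ claims. The *outcome* is $(\gamma_0(\rho_{N+1}),\psi_0(\rho_{N+1}))$, taken from the last round. A transcript is *legal* if it follows these rules; legality does not depend on $f$. Its *$t$-th prefix* is the part before $\rho_t$, written as a string over $\mathbb F$ whose length is fixed by $t$.

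Given $f$ and a legal prefix, call a challenge *lucky* if some $\psi_\ell$ differs from $g_\ell\circ\gamma_\ell$ but agrees with it at that challenge. At most $(r+1)ds$ challenges are lucky.

**Lemma 2.** *Suppose $\mathcal M^{w_f}(x)$ rejects. Consider a legal transcript in which the last challenge, and at least $r$ of the others, are not lucky. Its outcome $(y,c)$ satisfies $f(y)\ne c$.*

**Proof.** The initial claim is false. If the ledger holds a false claim of level $\ell$, then $\psi_\ell\ne g_\ell\circ\gamma_\ell$. At a challenge that is not lucky, their values differ. If $\ell\ge1$, the prover must then add a false claim of smaller level. Claims are never removed, so after $r$ such rounds there is a false claim of level 0. The same reasoning in the last round makes the outcome false. □

The remaining challenges may be arbitrary. This allows a check that detects only a constant fraction of forged rounds.

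### 4.2 Addressing a Certificate with Information

**Theorem 3.** *From $x$ one can construct in polynomial time a factored DEC-MDP with $I^*=O(\kappa)$ such that $V^*=1$ if $\mathcal M$ accepts $x$ with some certificate, and $V^*\le1/2$ otherwise. The reward is terminal, and agent 2 has no effect on agent 1.*

**Proof.** Agent 1 will conduct the debate against its own random transitions, restating the transcript in each round as in [12]. Agent 2's policy will hold the certificate.

*Parameters.* Put $\eta=1/250$. For a string $u$ over $\mathbb F$ of length at most $q/2$, write $u(\theta)=\sum_{i\ge0} u_i\theta^i$. Define the binary block

$$\mathrm{Enc}(u)[\theta,\xi]=\mathrm{Tr}(\xi\,u(\theta)),\qquad(\theta,\xi)\in\mathbb F^*\times\mathbb F.$$

Distinct strings of equal length give blocks at distance at least $1/4$.

Choose $q$ to be at least $2^\beta$, $c_1d_0$, $2/\eta$, $(N+1)(r+1)ds/\eta$, and twice the length of every string encoded below. These bounds are polynomial in $n$ and $\log q$, so $q=\mathrm{poly}(n)$ suffices.

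*Agent 1.* This agent writes bits, one per step, on a fixed schedule. A written bit is either its action or, when forced, a function of its state. The state does not retain written bits.

1. For $t=1,\dots,N+1$, it writes a block $X_t$. Its state then draws a uniform $\rho_t$ and forces the block $Y_t=\mathrm{Enc}(\rho_t)$.
2. Its state draws and retains a fair bit $\chi$, and forces the block $U_0=\mathrm{Enc}(\chi)$.
3. For $i=0,\dots,b-1$, an element $y_i\in\mathbb F$ enters its state. The agent chooses $y_i$ if $\chi=0$, and $y_i$ is uniform if $\chi=1$. After that, a uniform $\omega_i\in\mathbb F$ enters the state. The pair is then discarded.
4. It writes blocks $U_1$ and $U_2$, and finally a proof of proximity.

The *record* consists of $X_1,Y_1,\dots,X_N,Y_N$, followed by $N$ copies of each of the five *heavy* blocks $X_{N+1},Y_{N+1},U_0,U_1,U_2$. It has $7N$ blocks. The copies are notional: a position in any copy refers to the same written bit.

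A string in this format is *valid* if the following hold.

- The blocks $X_t$ and $Y_t$ encode the prefixes and challenges of a single legal transcript.
- The blocks $U_0,U_1,U_2$ encode, respectively, a bit $\tilde\chi$, a point $\tilde y\in\mathbb F^b$, and the coefficients of a polynomial $\Psi$ of degree at most $d_0$.
- If $\tilde\chi=0$, the outcome of the transcript is $(\tilde y,\Psi(0))$.

Validity is decidable in polynomial time. We use its proximity tests with $\delta=\eta/7$.

*Agent 2.* Its state first draws one of three modes uniformly.

- **Test.** It draws a proximity test and copies the $Q$ relevant bits as they are written. It passes if the test accepts.
- **Audit.** It draws $(\theta,\xi)\in\mathbb F^*\times\mathbb F$, reads each $y_i$, and accumulates $y(\theta)$. It passes if $U_1[\theta,\xi]=\mathrm{Tr}(\xi\,y(\theta))$.
- **Query.** It draws $\theta\in\mathbb F^*$ and sees $z_i=y_i+\theta\omega_i$, one coordinate at a time. It chooses an answer $a\in\mathbb F$, which is stored. Only then does it draw $\xi\in\mathbb F$. It passes if $U_2[\theta,\xi]=\mathrm{Tr}(\xi a)$.

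All draws are uniform, and everything except the choice of $a$ is done by the transition kernel. The terminal reward is 1 for passing and 0 otherwise. Each local state has $O(\log n)$ bits and the horizon is polynomial, so the tables have polynomial size.

*Information.* Agent 2's draws and private coins are independent of $h_1$. Given them, $h_2$ is determined by the values it reads, which take at most $be+Q+1$ bits. So every joint policy has information at most $be+Q+1=O(\kappa)$.

*Completeness.* Let $w_f$ be an accepted certificate. Agent 1 debates truthfully, and takes $y$ from the outcome if $\chi=0$. It encodes $y$ and $\Psi(\theta)=f(y+\theta\omega)$, and writes a correct proof. Agent 2 answers $f(z)$. All modes pass.

*Soundness.* Fix a deterministic joint policy under which each mode fails with probability at most $\eta$. We show that $\mathcal M$ accepts some certificate. The answer in query mode is a function $G(\theta,z)$. Extend it by $G(0,z)=0$.

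Let $\mathcal C$ be the event that the record is within $\delta$ of a valid string. The test mode gives

$$\Pr[\text{not }\mathcal C]\le2\eta.\tag{3}$$

On $\mathcal C$, choose a nearest valid string as a function of $h_1$. It defines $\tilde\chi$, $\tilde y$ and $\Psi$. Off $\mathcal C$, put $\Psi=0$.

On $\mathcal C$, each heavy block is within $\eta$ of its valid counterpart, so $\tilde\chi=\chi$. Call a round *faithful* if both its blocks are at distance less than $1/8$ from their counterparts. The last round is faithful, and so are at least $N-8\eta N\ge r$ of the others.

If $\mathcal C$ holds and $\tilde y\ne y$, the audit fails with probability at least $1/4-\eta\ge1/5$. Hence

$$\Pr[\mathcal C\text{ and }\tilde y\ne y]\le5\eta.\tag{4}$$

Given $h_1$, let $\Delta$ be the fraction of $\theta\in\mathbb F^*$ with $G(\theta,y+\theta\omega)\ne\Psi(\theta)$. On $\mathcal C$, the query fails with probability at least $\Delta/2-\eta$. With (3), this gives $\mathbb E\Delta\le6\eta$, and so

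$$\mathbb E[\Delta\mid\chi=j]\le12\eta\qquad(j=0,1).\tag{5}$$

Condition first on $\chi=1$. The line $\{(\theta,y+\theta\omega):\theta\in\mathbb F\}$ is uniform among lines in $\mathbb F^{b+1}$ whose first coordinate is not constant. The other lines have probability $1/q$ in the line test, and the point $\theta=0$ contributes at most another $1/q$. By (5), the line test applies with error $13\eta<1/16$. So $G$ is within $26\eta$ of a polynomial $\hat G$ of degree at most $d_0$. Put $f(z)=\hat G(0,z)$. This polynomial is fixed by the policy and does not depend on the run.

Condition now on $\chi=0$. Each $\omega_i$ is drawn after $y_i$ is chosen, so $(\theta,y+\theta\omega)$ is uniform on $\mathbb F^*\times\mathbb F^b$. Thus $G$ and $\hat G$ differ there with probability at most $27\eta$. By (5), $\hat G(\theta,y+\theta\omega)\ne\Psi(\theta)$ with probability at most $39\eta$.

Given $h_1$, both sides are polynomials in $\theta$ of degree at most $d_0$, and $\theta$ is independent of $h_1$. Distinct such polynomials differ on at least half of $\mathbb F^*$. So they are identical except with probability $78\eta$, and

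$$\Pr[\Psi(0)\ne f(y)\mid\chi=0]\le78\eta.\tag{6}$$

Finally, $X_t$ is at distance less than $1/8$ from the encoding of at most one legal $t$-th prefix, and $X_t$ is written before $\rho_t$ is drawn. The probability that some $\rho_t$ is lucky for that prefix and for $f$ is therefore at most $(N+1)(r+1)ds/q\le\eta$. This event is independent of $\chi$.

Given $\chi=0$, this event and those in (3), (4) and (6) have total probability at most $(1+4+10+78)\eta<1$. Take a run with $\chi=0$ that avoids all four. In each faithful round, the nearest valid string has the decoded prefix and the challenge actually drawn, so that challenge is not lucky. Its outcome satisfies $f(\tilde y)=\Psi(0)$. By Lemma 2, $\mathcal M^{w_f}(x)$ accepts.

*Amplification.* If no certificate is accepted, the value is thus at most $1-\eta/3=1-1/750$. Play 750 times in sequence with fresh draws, and pay 1 only if every play passes. Conditional on the past, the agents follow a joint policy for a single play. So the value falls below $1/2$, while the number of bits read remains $O(\kappa)$. □

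### 4.3 One Noisy Bit

The next theorem shows that the square root in Theorem 2 has the right order.

**Theorem 4.** *There is a constant $C_0$ such that, for every rational $0<\varepsilon\le1/5$:*

1. *$\mathrm{PLAN}_\varepsilon(C_0\varepsilon^2)$ is PSPACE-hard.*
2. *There are factored DEC-MDPs with $I^*\le C_0\varepsilon^2$ in which every $\varepsilon$-optimal joint policy needs an encoding of size $2^{n^{\Omega(1)}}$.*

**Proof.** A copy of a bit that is correct with probability $(1+\alpha)/2$ carries at most $1-H((1+\alpha)/2)\le\alpha^2$ bits, where $H$ is binary entropy. Take $C_0=18Q^3$, with $Q$ as in Theorem 3.

(1) For a language in PSPACE, let $\mathcal M$ ignore its certificate and fix $f=0$. Keep agent 1 from Theorem 3. Require in addition that the outcome of a valid string have value 0.

On a yes-instance, agent 1 can always pass every proximity test. On a no-instance, Lemma 2 shows that $\mathcal C$ requires a lucky challenge. A random test then fails with probability at least $(1-\eta)/2\ge1/3$. This step recovers the theorem of [12].

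If $\varepsilon>1/(3Q)$, play the test mode alone twice. The value is 1 or at most $4/9$, and $I^*\le2Q\le C_0\varepsilon^2$.

Otherwise put $\alpha=3Q\varepsilon$. After its proof, agent 1 announces a $Q$-bit string for each test in turn, one string per step. Agent 2 makes no decisions. It initially draws a test and one of its $Q$ positions, and takes a noisy copy of that bit when it is written. When the string for its test is announced, reward 1 is paid if the string satisfies the test and agrees with the copy at that position. Each local path of agent 2 has one payment time, so the reward is normalized. Also $I^*\le\alpha^2\le C_0\varepsilon^2$.

A yes-instance has value $(1+\alpha)/2$. On a no-instance, with probability at least $1/(3Q)$ the announcement fails the test or misstates the chosen bit. The expected reward is then at most $(1-\alpha)/2$. So the value is at most $(1+\alpha)/2-\varepsilon$.

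(2) Agent 1's state displays $K$ fair bits one at a time and then becomes blank. The agent next writes $K$ bits. Agent 2 draws $j\le K$ and takes a noisy copy of the $j$-th displayed bit, with $\alpha=5\varepsilon$. Reward 1 is paid when the $j$-th bit is written, if it equals the copy. Thus $I^*\le25\varepsilon^2$.

If the written bits differ from the displayed bits at average rate $p$, the value is $(1+\alpha)/2-\alpha p$. An $\varepsilon$-optimal policy therefore has $p\le1/5$. The written bits depend on the displayed bits only through the memory value held at the blank step. By Fano's inequality, $\log|E_1|\ge K(1-H(1/5))>K/4$. The instance has size $\mathrm{poly}(K)$. □

## 5. COMPLEXITY AS A FUNCTION OF INFORMATION

**Theorem 5.** *There are absolute constants $c_0,C_0>0$ such that the following hold for every fixed rational $0<\varepsilon\le1/5$.*

1. *If $0\le k(n)\le c_0\varepsilon^2$, then $\mathrm{PLAN}_\varepsilon(k)$ is NP-complete.*
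2. *If $C_0\varepsilon^2\le k(n)=O(\log n)$, then $\mathrm{PLAN}_\varepsilon(k)$ and $\mathrm{PLAN}^+_\varepsilon(k)$ are PSPACE-complete.*
3. *If $k$ is regular, both problems are $\mathrm{NPS}(k)$-complete. If also $k=\omega(\log n)$, neither is in NP.*

**Proof.** (1) Take $c_0=1080^{-2}$. By Theorem 2 it suffices to guess a deterministic Markov joint policy, evaluate it by dynamic programming, and compare its value with $v-\varepsilon/2$.

For hardness we use label cover. Given a bipartite graph with a constraint on the two labels of each edge, it is NP-hard to distinguish whether all constraints or at most half of them can be satisfied [5, 22]. Agent 2 draws a left vertex with probability proportional to its degree, stores a label of its choice, and then draws an incident edge. Agent 1 announces a label for each right vertex in turn. Reward 1 is paid when the other end of the edge is labeled, if the constraint holds. The histories are independent, so $I^*=0$, and $V^*$ is the largest satisfiable fraction.

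(2) and (3), membership. Apply Theorem 1 with error $\varepsilon/2$. The verifier checks the format of a certificate of length $2^{O(k+1)}\mathrm{poly}(n)$. It evaluates the policy defined by that certificate by summing over joint histories, in polynomial space. It accepts if the value is at least $v-\varepsilon/2$. Every well-formed certificate defines a true joint policy, so no-instances are rejected. If $k=O(\log n)$, all certificates can be tried in polynomial space.

(2) and (3), hardness. Part (2) is Theorem 4. For $L\in\mathrm{NPS}(k)$, Theorem 3 gives instances with $I^*\le2^jk(|x|)$, for a constant $j$ depending on $L$. Pad them to length at least $|x|^{2^j}$. By regularity they meet the budget for all large inputs.

Finally, let $k=\omega(\log n)$ and $t(n)=2^{\lfloor k(n-1)/2\rfloor}$. Then $\mathrm{NP}\subseteq\mathrm{NTIME}(t)$. Since $2^k$ is time-constructible and $t(n+1)=o(2^{k(n)})$, the nondeterministic time hierarchy theorem [23] gives a language in $\mathrm{NTIME}(2^k)\setminus\mathrm{NP}$. This language reduces to both problems. □

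| Information budget | Complexity of $\mathrm{PLAN}_\varepsilon$ | Encoding size for error $\varepsilon$, worst case |
|---|---|---|
| $k\le c_0\varepsilon^2$ | NP-complete | local state and time suffice |
| $C_0\varepsilon^2\le k=O(\log n)$ | PSPACE-complete | exponential |
| regular $k=\omega(\log n)$ | $\mathrm{NPS}(k)$-complete, not in NP | exponential |
| $k=\lfloor n^\gamma\rfloor$ | NEXP-complete | exponential |

*Table 1: Approximate planning in factored DEC-MDPs.*

The argument also applies to interactive proofs. Here a prover's history is the sequence of messages it sends and receives.

**Theorem 6.** *Let $k$ be regular. A language is in $\mathrm{NPS}(k)$ if and only if it has a multi-prover interactive proof, with a polynomial-time verifier and error $1/3$, in which the honest provers have information $O(k(|x|))$ on yes-instances.*

**Proof.** Given such a proof, send each message one bit per step. Then $W$ and $R$ are computable in polynomial space by enumerating the verifier's coins. This is all that the proof of Theorem 1 and the verifier of Theorem 5 require of them.

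Conversely, the verifier simulates the instance of Theorem 3 twice, with the provers as agents, and accepts if both runs are rewarded. It can approximate each random draw with exponentially small error, using separate coins. This does not affect the bound on the number of bits read. □

## 6. EXAMPLES OF PROTOCOLS

The information can often be bounded from the model, without solving it.

### 6.1 Few Interactions

Suppose $W(h_1,h_2)$ is a sum of $J$ products of a nonnegative function of $h_1$ and a nonnegative function of $h_2$. Then every $P_\pi$ is a mixture of $J$ product laws, so $I^*\le\log J$.

For example, take otherwise independent agents that can send their local state or look at the other's, at most $c$ times per run. Indexing the terms by the times, types and contents of these events gives $J\le n^{O(c)}$. For constant $c$, approximate planning is therefore in PSPACE.

This bears on the constant horizon approximation of [26], which retains the last few interactions. In Theorem 4(2) there is only one interaction, yet no polynomial encoding is near-optimal. The agent being observed does not know when it is observed, so it must remember much of what the other could have seen.

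### 6.2 Weak Interactions

Suppose every joint transition of a factored DEC-MDP is within $\delta$ bits of KL divergence from a product of fixed local kernels. Under those kernels the histories are independent, and the chain rule gives $I^*\le T\delta$.

If each transition probability differs from the product by a factor in $[1-\gamma,1+\gamma]$, we may take $\delta=2\gamma^2$. Markov policies then lose $O(\gamma\sqrt T)$. Approximate planning remains in PSPACE for $\gamma=O(\sqrt{(\log n)/T})$, even though the agents interact at every step.

## 7. CONCLUSIONS

The view that knowledge about other agents governs the complexity of decentralized planning has a precise form. For approximate planning with normalized rewards, the boundary between NP-completeness and PSPACE-completeness lies at $\Theta(\varepsilon^2)$ bits. Polynomial encodings cease to suffice at the same point. The complexity then stays unchanged up to logarithmically many bits, after which the certificate length grows exponentially with the information.

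These results classify all instances under a given budget. Structured subclasses can be easier: synchronizing communication [15, 26] conveys many bits but also makes the past irrelevant. A natural next question is whether some measure that discounts common knowledge admits a similar classification. A second is where the first threshold lies when rewards must be terminal, since the instances that attain order $\varepsilon^2$ pay at a time known to only one agent.
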